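\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\title{\LARGE\bf Vulnerability of Nonlinear Control Systems to\\ Blind Stealthy Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask what a sensor attacker must observe in order to destabilize a nonlinear system while staying hidden from every intrusion detector. We consider ergodic feedback loops with Gaussian noise and an incrementally unstable plant, and an attacker that can overwrite all sensors. If the controller forgets its initial state, we show that no observation is needed: replaying an independent run of the system from a random time is $\epsilon$-stealthy forever, with $\epsilon$ arbitrarily small, and the state spends a vanishing fraction of time in every bounded set. This attack uses no model. For any other controller, the model and one reading of the controller state suffice. We then study how long an attacker that observes nothing must wait before permanently replacing the measurements. For Lipschitz systems whose loop and controller are incrementally exponentially stable, we determine this time up to logarithmic factors and a constant factor in $\epsilon$. For stable linear loops it is $\epsilon^{-\rho^2/(1-\rho^2)+o(1)}$ if the controller is stable, where $\rho$ is the largest correlation between past and future outputs, and it is infinite otherwise. Finally, we work out a case study.
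\end{abstract}

\section{Introduction}\label{sec:intro}

Cyber-physical systems act on measurements that an adversary may be able to forge. The most dangerous forgeries damage the plant without alerting the intrusion detector. To judge how realistic such a threat is, a designer needs to know which resources it takes: a model of the system, the ability to read its signals, and the ability to write them~\cite{teixeira}.

For linear time-invariant (LTI) systems, false-data injection against residual-based detectors was characterized in~\cite{mo2010}, and stealthiness from arbitrary detectors was studied in~\cite{bai}. For general nonlinear systems, Khazraei and Pajic~\cite[Theorem~2]{kp22} showed that an incrementally exponentially stable (IES) loop around an incrementally unstable (IU) plant admits attacks of arbitrarily large impact that are $\epsilon$-stealthy for all time. Their attacker knows the plant model, and uses the exact state and input at every step. They left the relaxation of these requirements, as well as the analysis of replay attacks, as open problems. In~\cite{kp23} the state is replaced by a running estimate, whose accuracy then limits the stealthiness. An attack that needs neither model nor state is given in~\cite{kmp24}, but it relies on the particular structure of quadcopter dynamics.

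Replay is the natural candidate for an attack with few resources. Mo and Sinopoli~\cite{mo2009} proved that a $\chi^2$ detector is asymptotically insensitive to it if the LQG controller is itself stable. Chen et al.~\cite{chen} recently obtained a nonlinear counterpart for an innovation-based detector. However, these results concern one detector, and only after a transient. The junction between real and replayed data remains visible, so they do not give stealthiness in the sense of~\cite{kp22}.

In this work, we show that the junction can be hidden from all detectors. We consider loops in steady state and \emph{takeover} attacks, which permanently replace all measurements from some time on. Our contributions are threefold. First, we obtain the conclusion of~\cite[Theorem~2]{kp22} for an attacker that has no model and observes no signal of the target, but holds a recording of an independent run (Theorem~\ref{thm:main}). Ergodicity replaces IES, and the damage is permanent. The added requirement is that the controller forgets its initial state. Without it, the model and a single reading of the controller state are enough. Second, we give a necessary and sufficient condition for stealthy \emph{blind} takeovers, i.e., those that observe nothing. For Lipschitz systems with IES loop and controller, we also give nearly matching bounds on their waiting time (Theorem~\ref{thm:time}). Third, for stable LTI loops we show that such attacks exist exactly when the controller is stable, and we find the exact exponent of the waiting time (Corollary~\ref{cor:lti}).

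Several of our tools have precedents. Hiding an event by randomizing its time is familiar from covert communication~\cite{bash}. Our nearly optimal attack chooses its start by a rejection scheme that runs backward in time, in the spirit of strong stationary times~\cite{ad} and Fill's algorithm~\cite{fill}. Its analysis uses a two-copy argument of the kind used for nonlinear filters~\cite{douc}.

Section~\ref{sec:prelim} recalls the stability notions, and Sections~\ref{sec:model} and~\ref{sec:req} describe the system and the attack requirements. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:case} treats an example, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
We write $y_{<t}$, $y_{\ge t}$ and $y_{[s,t)}$ for segments of a sequence, and $\sigma$ for the left shift. The Euclidean norm is $\|\cdot\|$. The total variation norm of a signed measure is $\|\cdot\|_1$, and $\TV(\bP,\bQ)=\frac12\|\bP-\bQ\|_1$. The measure with density $\varphi$ relative to $\bP$ is $\varphi\bP$, and $\ll$ denotes absolute continuity. We put $s_+=\max\{s,0\}$. Positive constants $C,c$ depend only on the system and may change between occurrences.

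\section{Preliminaries}\label{sec:prelim}

For a system $x_{t+1}=\phi(x_t,d_t)$, let $x(t,\xi,d)$ be the state at time $t$ that results from the initial state $\xi$ and the input sequence $d$. We use the following versions of the notions in~\cite{angeli,kp22}.

\begin{definition}
The system is \emph{IES} if, for some $\kappa,\lambda>1$ and all $\xi_1,\xi_2,d$ and $t\ge0$,
\[
\|x(t,\xi_1,d)-x(t,\xi_2,d)\|\le\kappa\lambda^{-t}\|\xi_1-\xi_2\|.
\]
\end{definition}

\begin{definition}\label{def:iu}
The system is \emph{IU} if there are two states $\xi_1,\xi_2$ such that $\|x(t,\xi_1,d)-x(t,\xi_2,d)\|\to\infty$ for every $d$. It is \emph{exponentially IU} if there are a vector $e$ and numbers $\kappa_0>0$, $\lambda_0>1$ such that
\[
\|x(t,\xi+se,d)-x(t,\xi,d)\|\ge\kappa_0|s|\lambda_0^{t}\qquad\text{for all }\xi,\ d,\ s\in\R,\ t\ge0.
\]
\end{definition}

In~\cite{kp22}, IES is stated on the safe set but is applied along noisy trajectories, which leave every bounded set. We therefore state it globally. The definition of IU there lets $\xi_2$ depend on $d$, whereas the attack fixes $\xi_2$ before the noise is drawn, as a causal attacker must. We follow the latter reading, and require only one divergent pair.

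\section{System Model}\label{sec:model}

In this section, we recall the architecture of~\cite{kp22} and specify the attacker's resources.

\subsection{System and Attack Model}

\subsubsection{Plant}
The state $x_t\in\R^n$, input $u_t\in\R^m$ and output $y_t\in\R^p$ satisfy
\begin{equation}\label{eq:plant}
x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t.
\end{equation}
Here $f,h$ are continuous, and $w,v$ are independent i.i.d.\ centered Gaussian sequences with positive definite covariances $\Sigma_w,\Sigma_v$. Instability of the plant refers to the first equation, with input $(u_t,w_t)$.

\subsubsection{Control Unit}
From the received measurements $y^c_t$, the controller computes
\begin{equation}\label{eq:ctrl}
\chi_t=f_c(\chi_{t-1},y^c_t),\qquad u_t=h_c(\chi_t,y^c_t),
\end{equation}
with $f_c,h_c$ continuous. Without attack $y^c=y$, and the loop takes the form $\bX_{t+1}=F(\bX_t,\bW_t)$, where $\bX_t=(x_t,\chi_{t-1})$ and $\bW_t=(w_t,v_t)$.

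As in~\cite{kp22}, the loop has been running since time $-\infty$. We assume throughout that it is in \emph{steady state}: the attack-free process $(\bX_t,\bW_t)_{t\in\mathbb Z}$ is stationary, and $\bW_t$ is independent of $(\bX_{\le t},\bW_{<t})$. The loop is \emph{ergodic} if this process is ergodic. Every IES loop is ergodic. Indeed, $\bX_t$ is then the limit in probability of the trajectories started from $0$ in the remote past, so it is a time-invariant function of the i.i.d.\ sequence $\bW_{<t}$.

\begin{definition}\label{def:forget}
The controller is \emph{forgetful} if, for any sequence $(x_t,y_t)_{t\ge0}$, the inputs $u,u'$ that it produces from $y$ with any two initial states satisfy
\[
\sum_{t\ge0}\|f(x_t,u_t)-f(x_t,u_t')\|^2<\infty.
\]
The system is \emph{regular} if $f,h,f_c,h_c$ are Lipschitz, the loop is IES, and the recursion for $\chi$ with input $y^c$ is IES.
\end{definition}

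Static and finite-memory controllers are forgetful, and so is the controller of a regular system.

\subsubsection{Attack Model}
As in~\cite{kp22}, all sensors are compromised and the attacker may substitute any value for a measurement. A \emph{takeover with window $N$} consists of a random time $\tau\in\{0,\dots,N-1\}$ and a random sequence $r=(r_t)_{t\ge0}$. It delivers
\[
y^c_t=y_t\quad(t<\tau),\qquad y^c_t=r_{t-\tau}\quad(t\ge\tau).
\]
Signals of the attacked system carry the superscript $a$. The attacker has private randomness, independent of $(\bX_t,\bW_t)_{t\in\mathbb Z}$. A takeover is \emph{blind} if $(\tau,r)$ is a function of this randomness alone, so that the whole attack can be prepared offline. It is \emph{one-shot} if $r$ may additionally depend on $\chi_{\tau-1}$. In particular, blind takeovers are one-shot.

The \emph{randomized replay} is the blind takeover in which $r$ is the output of an independent steady-state copy of the loop, and $\tau$ is uniform on the window and independent of $r$. Given the recording $r$, it requires no model.

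\subsubsection{Intrusion Detector}
At time $t$, the detector decides from $Y_{\le t}$ whether there is an attack, where $Y_t=(y^c_t,\chi_t)$. It may know the model and the attack strategy, but not the attacker's private randomness. We denote the law of $(Y_t)_{t\in\mathbb Z}$ by $\bP$ without attack and by $\bQ$ under attack. The sum of the false-alarm and missed-detection probabilities at time $t$ is $p^e_t$.

\section{Formalizing Attack Requirements}\label{sec:req}

In this section, we recall the notion of stealthiness and strengthen the notion of impact.

\begin{definition}[\cite{kp22}]
An attack is \emph{$\epsilon$-stealthy} if $p^e_t\ge1-\epsilon$ for every detector and every $t\ge0$.
\end{definition}

\begin{lemma}\label{lem:tv}
An attack is $\epsilon$-stealthy if and only if $\TV(\bP,\bQ)\le\epsilon$.
\end{lemma}
\begin{proof}
A detector with alarm event $E$ has $p^e_t=1-(\bQ(E)-\bP(E))$, and a randomized detector is a mixture of such detectors. The events that depend on $Y_{\le t}$ for some $t$ form a generating algebra. Hence, the supremum of $\bQ(E)-\bP(E)$ over them is $\TV(\bP,\bQ)$.
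\end{proof}

\subsection{Attack Goal}

In~\cite{kp22}, an $\epsilon$-stealthy attack is \emph{$(\epsilon,\alpha)$-successful} if $\|x^a_t\|\ge\alpha$ for some $t$. Gaussian noise eventually causes such an excursion even without an attack. We therefore ask for more.

\begin{definition}
An attack is \emph{destabilizing} if, almost surely, for every $\alpha>0$,
\begin{equation}\label{eq:destab}
\lim_{T\to\infty}\frac1T\,\#\{0\le t<T:\|x^a_t\|\le\alpha\}=0.
\end{equation}
\end{definition}

An $\epsilon$-stealthy destabilizing attack is $(\epsilon,\alpha)$-successful for all $\alpha$ at once. By the ergodic theorem, an attack-free loop in steady state does not satisfy~\eqref{eq:destab}.

\section{Vulnerability Analysis of Nonlinear Systems to Blind Attacks}\label{sec:main}

We start with two lemmas, one for stealthiness and one for impact. For $z=(\bar x,\chi)$, let $P_z$ be the law of $(x_t,y_t)_{t\ge0}$ for the attack-free loop with $x_0\sim\mathcal N(\bar x,\Sigma_w)$ and $\chi_{-1}=\chi$. Put
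\[
\Xi_t=(x_t,y_t,\chi_t),\qquad Z_t=(f(x_{t-1},u_{t-1}),\chi_{t-1})=\bX_t-(w_{t-1},0).
\]
Then the conditional law of $(x_{t+s},y_{t+s})_{s\ge0}$ given $\Xi_{<t}$ is $P_{Z_t}$.

\begin{lemma}\label{lem:ac}
Let $z=(\bar x,\chi)$ and $z'=(\bar x',\chi')$. If the controller is forgetful, or if $\chi=\chi'$, then $P_{z'}\ll P_z$. If the system is regular, then for all events $E$ and all $M,q>0$,
\begin{equation}\label{eq:ac}
\TV(P_z,P_{z'})\le C\|z-z'\|,\qquad P_{z'}(E)-MP_z(E)\le M^{-q}e^{Cq(q+1)\|z-z'\|^2}.
\end{equation}
\end{lemma}
\begin{proof}
Along a path $(x_t,y_t)_{t\ge0}$, let $u,u'$ be the inputs computed from $\chi,\chi'$. Put $\Delta_0=\bar x'-\bar x$ and $\Delta_{t+1}=f(x_t,u'_t)-f(x_t,u_t)$. The two laws differ only in that the conditional mean of $x_t$ is shifted by $\Delta_t$. Thus, under $P_{z'}$, the likelihood ratio $\Lambda_T$ of $P_{z'}$ to $P_z$ up to time $T$ satisfies
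\[
\log\Lambda_T=S_T+\tfrac12V_T,\qquad S_T=\sum_{t=0}^T\Delta_t^\top\Sigma_w^{-1}w_{t-1},\qquad V_T=\sum_{t=0}^T\Delta_t^\top\Sigma_w^{-1}\Delta_t.
\]
The increments of $S$ are conditionally centered Gaussian, and $V$ is its predictable quadratic variation. Either hypothesis gives $V_\infty<\infty$ on every path. We use two standard facts~\cite[Ch.~VII, \S\S5--6]{shiryaev}. A locally square-integrable martingale converges almost surely where its predictable quadratic variation is finite. Also, $P_{z'}\ll P_z$ if $\Lambda_T$ has a finite limit $\Lambda$ almost surely under $P_{z'}$, and this limit is then the density. The first claim follows.

For a regular system, $V_\infty\le d^2:=C\|z-z'\|^2$ on every path. The Kullback--Leibler divergence is then at most $d^2/2$, and Pinsker's inequality gives $\TV\le d/2$. The process $\exp(qS_T-q^2V_T/2)$ has mean one under $P_{z'}$, so Fatou's lemma gives $\E_{z'}\Lambda^q\le e^{q(q+1)d^2/2}$. Finally, $P_{z'}(E)-MP_z(E)\le P_{z'}(\Lambda>M)$, and Markov's inequality applies.
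\end{proof}

\begin{lemma}\label{lem:escape}
Let the loop be ergodic and the plant be IU. Then every one-shot takeover with $\bQ\ll\bP$ is destabilizing.
\end{lemma}
\begin{proof}
Let $\pi$ be the law of the attack-free input sequence, on $\mathbb U=(\R^m)^{\mathbb Z_{\ge0}}$. Given $\tau=j$, the noise $w_{\ge j}$ is independent of $(x_j,u^a_{\ge j})$. The law of $u^a_{\ge j}$ is absolutely continuous relative to $\pi$, since $u_t$ is a function of $Y_t$. It therefore suffices to prove the following: for $\pi$-almost every fixed $u$ and every initial state $\xi$, the solution of $x_{t+1}=f(x_t,u_t)+w_t$ satisfies~\eqref{eq:destab} almost surely.

For fixed $u$, the laws of $x_{\ge1}$ for different $\xi$ are equivalent, because $x_1$ has a positive density and the later transitions do not involve $\xi$. So we may take $\xi=0$ and draw $u\sim\pi$ independently of $w$. Suppose that~\eqref{eq:destab} fails with positive probability for some $\alpha$. We first construct an invariant law by the Krylov--Bogolyubov method.

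The pair $(\sigma^tu,x_t)$ is a Markov chain on $\mathbb U\times\R^n$, whose kernel $\Pi$ preserves bounded continuous functions. Let $\mu_T$ be its empirical measure over $0\le t<T$. Fix a countable family $\mathcal G$ of continuous $[0,1]$-valued functions, each vanishing for large $\|x\|$, such that the indicator of every open set is an increasing limit of members of $\mathcal G$. Almost surely, the first marginal of $\mu_T$ converges weakly to $\pi$, by the ergodic theorem. Almost surely also $\mu_T(\Pi\varphi)-\mu_T(\varphi)\to0$ for all $\varphi\in\mathcal G$, by the strong law for bounded martingale differences.

Fix an outcome with these two properties for which~\eqref{eq:destab} fails. The measures $\mu_T$ are tight on $\mathbb U\times(\R^n\cup\{\infty\})$. Take a weakly convergent subsequence along which the mass of the closed set $\{\|x\|\le\alpha\}$ stays bounded away from zero. The restriction $\mu$ of the limit to $\mathbb U\times\R^n$ is nonzero. When extended by zero at infinity, $\varphi\in\mathcal G$ is continuous and $\Pi\varphi$ is lower semicontinuous. Hence, along the subsequence,
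\[
\mu(\Pi\varphi)\le\liminf\mu_T(\Pi\varphi)=\mu(\varphi).
\]
So $\mu\Pi\le\mu$ on open sets, and by outer regularity on all Borel sets. The total masses agree, so $\mu\Pi=\mu$. After normalization, the first marginal of $\mu$ is shift invariant and absolutely continuous relative to $\pi$. It thus equals $\pi$, by ergodicity.

Call a path \emph{tight} if the upper density of $\{t:\|x_t\|>R\}$ tends to zero as $R\to\infty$. The chain started from $\mu$ is stationary, so its path is almost surely tight by the ergodic theorem. By the equivalence of laws above, for $\pi$-almost every $u$ the path from \emph{every} initial state is almost surely tight. Apply this to the states $\xi_1,\xi_2$ of Definition~\ref{def:iu}, with common noise. Two tight paths lie simultaneously in some fixed ball infinitely often, which contradicts IU.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
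Let the loop be ergodic (for instance, IES) and the plant be IU. For every $\epsilon>0$, the following hold for all sufficiently large $N$.
\begin{itemize}
\item[(a)] If the controller is forgetful, the randomized replay with window $N$ is $\epsilon$-stealthy and destabilizing.
\item[(b)] For any controller, the same is true of the one-shot takeover that draws $\tau$ uniformly from the window and draws $r$ as the output sequence of $P_{(0,\chi_{\tau-1})}$.
\end{itemize}
Moreover, if the plant is exponentially IU, every one-shot takeover with any window $N$ satisfies
\begin{equation}\label{eq:speed}
\mathbb P(\|x^a_{N+t}\|\le\alpha)\le C\alpha\lambda_0^{-t}\qquad(t\ge0,\ \alpha>0).
\end{equation}
\end{theorem}
\begin{proof}
Let $\bar\bP$ be the attack-free law of $(\Xi_t)_{t\in\mathbb Z}$. In both attacks, $r$ is the output part of a path $(x'_t,r_t)_{t\ge0}$ whose conditional law, given $\Xi_{<\tau}$ and a vector $Z'$, is $P_{Z'}$. In~(a), $Z'$ is the value of $Z_0$ in the independent copy. In~(b), $Z'=(0,\chi_{\tau-1})$.

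Given $\tau=j$, let $\bar\bQ_j$ be the law of the process that equals $\Xi_t$ for $t<j$ and $(x'_{t-j},r_{t-j},\chi^a_t)$ for $t\ge j$. The laws $\bar\bQ_j$ and $\bar\bP$ agree before time $j$. Under both, the later controller states are the same function of $\chi_{j-1}$ and the outputs. Lemma~\ref{lem:ac} gives $P_{Z'}\ll P_{Z_j}$ in both cases, so $\bar\bQ_j\ll\bar\bP$.

Write $\bar\bQ_0=L\bar\bP$. By stationarity, $\bar\bQ_j=(L\circ\sigma^j)\bar\bP$. Since $\bQ$ is a marginal of the average of the $\bar\bQ_j$,
\[
\TV(\bP,\bQ)\le\frac12\,\E_{\bar\bP}\Big|\frac1N\sum_{j=0}^{N-1}L\circ\sigma^j-1\Big|.
\]
As $\E_{\bar\bP}L=1$, the right-hand side tends to zero by the $L^1$ ergodic theorem. Lemmas~\ref{lem:tv} and~\ref{lem:escape} now give~(a) and~(b).

For~\eqref{eq:speed}, write $w_\tau=se+w^\perp$, where $s=e^\top\Sigma_w^{-1}w_\tau/e^\top\Sigma_w^{-1}e$. The scalar $s$ is a nondegenerate Gaussian independent of $(\tau,x_\tau,u^a_{\ge\tau},w^\perp,w_{>\tau})$. Condition on these variables. At least $t$ steps separate the times $\tau+1$ and $N+t$. Hence, two values of $s$ that both give $\|x^a_{N+t}\|\le\alpha$ differ by at most $2\alpha/(\kappa_0\lambda_0^t)$. The density of $s$ is bounded, and~\eqref{eq:speed} follows.
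\end{proof}

Intuitively, the junction between real and forged data looks like an unusual burst of process noise. Such bursts also occur naturally, and in a long window one more cannot be noticed. Unlike the attack in~\cite{kp22}, this one makes no attempt to keep the junction small, which is why it does not need the state.

\begin{remark}
The stealthiness claims do not use IU. The proof of Lemma~\ref{lem:escape} needs only that two trajectories diverge with positive probability under the nominal input and independent noise.
\end{remark}

\begin{remark}
The recording in~(a) must be independent of the detector's log. It may come, for example, from a second unit of the same design. A recording of $T$ samples gives the stealthiness guarantee at all times $t<T$. An attacker that has the model can instead simulate $r$ indefinitely.
\end{remark}

\subsection{Optimal Waiting Time of Blind Attacks}

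Let $N^*(\epsilon)$ be the smallest window of an $\epsilon$-stealthy blind takeover, where the attacker may now use the model. We compare it with a quantity that involves only one junction. Let $\bQ^\nu$ be the law of $Y$ under the blind takeover with $\tau=0$ and $r\sim\nu$, and define
\[
\eta(M)=\inf_\nu\,\sup_E\big(\bQ^\nu(E)-M\bP(E)\big),\qquad M(\epsilon)=\min\{M\in\mathbb Z_{\ge1}:\eta(M)\le\epsilon\}.
\]
A minimum over the empty set is $\infty$.

For a regular system, $\chi_t$ is almost surely the limit of the states obtained by running the controller on $y^c$ from $0$ in the remote past. Thus $Y$ is the same function of $y^c$ with and without a takeover. In that case we regard $\bP$ and $\bQ$ as laws of $y^c$ alone. Let $\bP^t$ be the product of the nominal laws of $y_{<t}$ and $y_{\ge t}$, which is the law produced by replay at time $t$. For a block length $\ell$, put
\[
y^-_t=y_{[t-\ell,t)},\qquad y^+_t=y_{[t,t+\ell)},\qquad J(a,b)=\frac{\bp(a,b)}{\bp(a)\bp(b)},\qquad J_t=J(y_t^-,y_t^+).
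\]
Here $\bp$ denotes the joint and marginal nominal densities of the two blocks. They are positive because $\Sigma_v\succ0$.

\begin{lemma}\label{lem:mix}
For a regular system there is $q>0$ such that, for all $M\ge1$ and even $\ell\ge2$:
\begin{itemize}
\item[(i)] $\bP^0(E)-M\bP(E)\le CM^{-q}$ for every event $E$, and in particular $\bP^0\ll\bP$;
\item[(ii)] the law of $(y_{<0},y_{\ge\ell})$ is within $Ce^{-c\ell}$ in $\TV$ of the product of its marginals;
\item[(iii)] $\|\bP-J_t\bP^t\|_1\le Ce^{-c\ell}$ for every $t$.
\end{itemize}
\end{lemma}
\begin{proof}
We first bound moments by backward iteration (cf.~\cite{df}). The trajectories started from $0$ at times $s-1$ and $s$ differ at time $t\ge s$ by at most $\kappa\lambda^{s-t}\|F(0,\bW_{s-1})\|$. Summing over $s$ gives
\[
\|\bX_t\|\le C\sum_{j\ge1}\lambda^{-j}(1+\|\bW_{t-j}\|).
\]
By Jensen's inequality, $\E e^{c\|\bX_t\|^2}<\infty$, and hence $\E e^{c\|Z_t\|^2}<\infty$. Also, for $k\ge1$, we have $\sum_{t=0}^k\|\bX_t\|\le\sum_s\beta_s(1+\|\bW_s\|)$ with $0\le\beta_s\le C$ and $\sum_s\beta_s\le Ck$. By independence and Jensen's inequality, the exponential of this sum has mean at most $e^{Ck}$. So, for some constant $C_1$,
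\begin{equation}\label{eq:ld}
\mathbb P\Big(\sum_{t=0}^k\|x_t\|>C_1k\Big)\le e^{-k}.
\end{equation}

\emph{Part (i).} Let $Z'$ be an independent copy of $Z_0$. Conditioning on $(\Xi_{<0},Z')$ and using~\eqref{eq:ac} gives the bound $M^{-q}\,\E\exp(Cq(q+1)\|Z_0-Z'\|^2)$. The expectation is finite for small $q$.

\emph{Part (ii).} Start a second loop at time $0$ from an independent copy of $\bX_0$, and drive it by the same $\bW_{\ge0}$. Its output $y'_{\ge\ell}$ has the nominal law and is independent of $y_{<0}$. Given both histories before time $\ell$, the two futures have laws $P_{Z_\ell}$ and $P_{Z'_\ell}$, where $Z_\ell-Z'_\ell=\bX_\ell-\bX'_\ell$. By~\eqref{eq:ac} and IES, the laws of $(y_{<0},y_{\ge\ell})$ and $(y_{<0},y'_{\ge\ell})$ are within $C\lambda^{-\ell}$.

\emph{Part (iii).} We show the following for every $s$:
\begin{quote}
$(*)$ Replacing the conditional law of $y_{\ge s}$ given $y_{<s}$ by its conditional law given $y_{[s-\ell,s)}$ changes $\bP$ by at most $Ce^{-c\ell}$.
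\end{quote}
Applying $(*)$ at $s=t+\ell$, and then at $s=t$ to the marginal of $y_{<t+\ell}$, turns $\bP$ into
\[
\bP(dy_{<t})\,\bP(dy_t^+\mid y_t^-)\,\bP(dy_{\ge t+\ell}\mid y_t^+)=J_t\bP^t,
\]
which proves~(iii).

By stationarity we may take $\ell=2k$ and $s=k$. Put $O=y_{[-k,k)}$. Modify the loop at time $0$ by replacing the stored state $\chi_{-1}$ with the state $\hat\chi$ that the controller reaches from $0$ on the data $y_{[-k,0)}$. The input $u_{-1}$ is left unchanged. Since $\E\|\hat\chi-\chi_{-1}\|\le C\lambda^{-k}$, by~\eqref{eq:ac} this changes the law of $(x_t,y_t)_{t\in\mathbb Z}$ by at most $C\lambda^{-k}$. In the modified loop, $u_0,\dots,u_{k-1}$ and $\chi_{k-1}$ are functions of $O$.

In that loop, set $\zeta_0=(y_{<-k},x_0)$, $\zeta_t=x_t$ for $0<t<k$, and $\zeta_k=(x_k,y_{\ge k})$. Given $O$, the law of $(\zeta_0,\dots,\zeta_k)$ has a density proportional to
\begin{equation}\label{eq:chain}
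\prod_{t=0}^{k-1}\exp\Big(-\tfrac12\big\|\Sigma_w^{-1/2}\big(x_{t+1}-f(x_t,u_t)\big)\big\|^2\Big)
\end{equation}
relative to a product measure that depends on $O$. Its factors absorb the law of $\zeta_0$ given $y_{[-k,0)}$, the measurement likelihoods, and the law of $y_{\ge k}$ given $(x_k,\chi_{k-1})$.

Draw a second copy $\zeta'$, conditionally independent given $O$. Almost surely $x_t\ne x'_t$ for each $t$. Let $s_t=1$ if $x_t$ precedes $x'_t$ lexicographically, and $s_t=-1$ otherwise. Condition on $O$ and on all the unordered pairs $\{\zeta_t,\zeta'_t\}$. By~\eqref{eq:chain}, the weight of a sign sequence is a product of factors that each depend only on one $s_ts_{t+1}$. Hence $s_0$ is uniform, and $s_0,s_0s_1,\dots,s_{k-1}s_k$ are independent. The log-odds of $s_ts_{t+1}$ have absolute value
\[
\omega_t=\big|(x_{t+1}-x'_{t+1})^\top\Sigma_w^{-1}\big(f(x_t,u_t)-f(x'_t,u_t)\big)\big|\le C\|x_{t+1}-x'_{t+1}\|\,\|x_t-x'_t\|.
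\]
So $s_0s_k$ is independent of $s_0$, and its mean has absolute value $\prod_t\tanh(\omega_t/2)$. This product is also the $\TV$ distance between the conditional laws of $(s_0,s_k)$ and $(s_0,-s_k)$. Therefore, the laws of $(\zeta_0,O,\zeta_k)$ and $(\zeta_0,O,\zeta'_k)$ are within $\E\prod_t\tanh(\omega_t/2)$.

Each copy has the unconditional law of the modified loop. By~\eqref{eq:ld}, $\sum_{t=0}^k\|x_t-x'_t\|\le2C_1k$ outside an event of probability $Ce^{-ck}$. In that case at most $k/4$ indices have $\|x_t-x'_t\|>8C_1$, so at least $k/2$ of the $\omega_t$ are bounded by a constant. Thus $\E\prod_t\tanh(\omega_t/2)\le Ce^{-ck}$.

Consequently, $\bP$ is within $\delta=Ce^{-ck}$ of a law under which $y_{\ge k}$, given $y_{<k}$, is drawn from a kernel $G(\cdot\mid O)$. Replacing the marginal of $y_{<k}$ by the nominal one shows that $\bP$ is within $2\delta$ of $\bP(dy_{<k})G(dy_{\ge k}\mid O)$. Marginalizing to $(O,y_{\ge k})$ gives $\E\,\TV(G(\cdot\mid O),\bP(\cdot\mid O))\le2\delta$. Hence $(*)$ holds with the bound $4\delta$.
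\end{proof}

The next theorem shows that $\eta$ governs both the existence and the waiting time of blind attacks.

\begin{theorem}\label{thm:time}
Let the loop be ergodic.
\begin{itemize}
\item[(a)] We have $N^*(\epsilon)\ge M(\epsilon)$, and $N^*(\epsilon)<\infty$ whenever $\epsilon>\inf_M\eta(M)$. Thus, $\epsilon$-stealthy blind takeovers exist for all $\epsilon>0$ if and only if $\eta(M)\to0$.
\item[(b)] If the system is regular and $0<\epsilon\le1/2$, then $M(\epsilon)\le\epsilon^{-C}$ and
\begin{equation}\label{eq:two}
M(\epsilon)\le N^*(\epsilon)\le C\,M(\epsilon/10)\log^2(1/\epsilon).
\end{equation}
The attack that gives the upper bound is destabilizing if the plant is IU.
\item[(c)] If the system is regular, the randomized replay with window $N$ is $CN^{-c}$-stealthy.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Part (a).} Take a blind takeover with window $N$. Let $\nu$ be the law of $r$, and $\nu_j$ its law given $\tau=j$. For an event $E$, put $E^*=\bigcup_{j=0}^{N-1}\sigma^{-j}E$. By stationarity and blindness,
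\[
\bQ(E^*)\ge\sum_j\mathbb P(\tau=j)\,\bQ^{\nu_j}(E)=\bQ^\nu(E),\qquad \bP(E^*)\le N\bP(E).
\]
Hence $\TV(\bP,\bQ)\ge\eta(N)$, which is the lower bound.

If $\epsilon>\eta(M)$, choose $\nu$ with $\sup_E(\bQ^\nu(E)-M\bP(E))<\epsilon$. Write $\bQ^\nu=L\bP+\bQ_s$ with $\bQ_s$ singular to $\bP$, so that $\|\bQ_s\|_1<\epsilon$. With $r\sim\nu$ and an independent uniform $\tau$,
\[
\TV(\bP,\bQ)\le\|\bQ_s\|_1+\E_\bP\Big(\frac1N\sum_{j=0}^{N-1}L\circ\sigma^j-1\Big)_+ .
\]
The last term tends to zero by the ergodic theorem, because $\E_\bP L\le1$.

\emph{Part (b).} Lemma~\ref{lem:mix}(i) gives $\eta(M)\le CM^{-q}$, and so $M(\epsilon)\le\epsilon^{-C}$. Put $M=M(\epsilon/10)$ and $\delta=\epsilon/8$. Choose $\nu$ with $\bQ^\nu(E)-M\bP(E)\le\delta$ for all $E$. Expectations below are under $\bP$.

We first extract from $\nu$ a weight on blocks. For a function $g\ge0$ of one block, define its excess by
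\[
o_g(b)=\int\big(g(b)-J(a,b)\big)_+\,\bp(a)\,da.
\]
We claim that there is $g$ with
\begin{equation}\label{eq:g}
o_g\le2\delta g,\qquad \E g(y_0^+)\ge\frac1{2M},\qquad 0\le g\le2.
\end{equation}
Decompose the law of $r_{[0,\ell)}$ under $\nu$ as $\psi\bp$ plus a part of mass $s$ carried by a Lebesgue-null set $\mathcal O$. Put $g_0=\psi/M$. The event $\{y_0^+\in\mathcal O\}\cup\{g_0(y_0^+)>J_0\}$ shows that $s+M\,\E o_{g_0}(y_0^+)\le\delta$. Let $g=g_0$ where $o_{g_0}\le2\delta g_0$, and $g=0$ elsewhere. Then
\[
\E g(y_0^+)\ge\frac{1-s}{M}-\frac{\delta-s}{2\delta M}\ge\frac1{2M}.
\]
Since $\int J(a,b)\bp(a)\,da=1$, we also have $g-1\le o_g\le g/2$. This proves~\eqref{eq:g}.

Next we construct the attack. For $j=1,\dots,K$, let $t_j=3\ell(j-1)$ and
\[
g_j=g(y^+_{t_j}),\qquad \theta_j=\min\{1,g_j/J_{t_j}\},\qquad R_j=\prod_{i=j+1}^K(1-\theta_i),\qquad \bQ_j=g_jR_j\bP^{t_j}.
\]
Define $R_0$ by the same product. Let $\Gamma=\sum_j\|\bQ_j\|_1$, which is positive since $R_K=1$. The weight $g_jR_j$ depends only on $y_{\ge t_j}$. Thus $\bQ_j$ is the product of the nominal law of $y_{<t_j}$ and a finite measure on $y_{\ge t_j}$. It follows that $\bQ=\Gamma^{-1}\sum_j\bQ_j$ is the law of a blind takeover with window $3\ell K$. Concretely, the attacker simulates a nominal path, picks $j$ uniformly, accepts with probability $g_jR_j/2$, and otherwise starts again. It then sets $\tau=t_j$ and takes $r$ to be the simulated output from $t_j$ on.

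To compare $\bQ$ with $\bP$, note that
\[
\bQ_j-\theta_jR_jJ_{t_j}\bP^{t_j}=(g_j-J_{t_j})_+R_j\bP^{t_j}.
\]
Integrating first over $y_{<t_j}$ shows that this measure has mass $\E[o_g(y^+_{t_j})R_j]\le2\delta\|\bQ_j\|_1$. Since $0\le\theta_jR_j\le1$, Lemma~\ref{lem:mix}(iii) gives
\[
\|\bQ_j-\theta_jR_j\bP\|_1\le2\delta\|\bQ_j\|_1+Ce^{-c\ell}.
\]
Now $\theta_jR_j=R_j-R_{j-1}$, so $\sum_j\theta_jR_j=1-R_0$. With $D=\|\sum_j\bQ_j-\bP\|_1$, we obtain
\begin{equation}\label{eq:D}
D\le2\delta\Gamma+CKe^{-c\ell}+\E R_0.
\end{equation}
By~\eqref{eq:g}, $\E\theta_j=\E(g-o_g)(y_0^+)\ge1/(4M)$. The segments that determine $\theta_1,\dots,\theta_K$ are separated by gaps of length $\ell$. Repeated use of Lemma~\ref{lem:mix}(ii) therefore gives $\E R_0\le e^{-K/(4M)}+CKe^{-c\ell}$.

Moreover, $|\Gamma-1|\le D$, and so $\TV(\bP,\bQ)\le\frac12(D+|\Gamma-1|)\le D$. Substituting $\Gamma\le1+D$ in~\eqref{eq:D} and using $\delta\le1/4$ yields
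\[
\TV(\bP,\bQ)\le4\delta+2e^{-K/(4M)}+CKe^{-c\ell}.
\]
Take $K=\lceil4M\log(8/\epsilon)\rceil$. As $M\le\epsilon^{-C}$, some even $\ell\le C\log(1/\epsilon)$ makes the last term at most $\epsilon/4$. The total is then at most $\epsilon$, which proves~\eqref{eq:two}. Finally, $\bQ_j\ll\bP^{t_j}\ll\bP$, so Lemma~\ref{lem:escape} applies.

\emph{Part (c).} Here $\bQ=N^{-1}\sum_{t=0}^{N-1}\bP^t$. For $M\ge1$, put $\vartheta_t=\min\{M,1/J_t\}$. The event $E=\{MJ_t<1\}$ depends only on $(y_t^-,y_t^+)$, so
\[
\|\bP^t-\vartheta_tJ_t\bP^t\|_1=\bP^t(E)-M\bP(E).
\]
Lemma~\ref{lem:mix}(i) and~(iii) give $\|\bP^t-\vartheta_t\bP\|_1\le\beta:=CM^{-q}+CMe^{-c\ell}$. In particular, $|\E\vartheta_t-1|\le\beta$. The covariance of $\vartheta_s$ and $\vartheta_t$ is at most $M^2$. By Lemma~\ref{lem:mix}(ii), it is at most $CM^2e^{-c\ell}$ when $|s-t|\ge3\ell$. The Cauchy--Schwarz inequality now gives
\[
\|\bQ-\bP\|_1\le2\beta+CM\big(\ell/N+e^{-c\ell}\big)^{1/2}.
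\]
Take $M=N^{1/4}$ and $\ell=2\lceil N^{1/4}\rceil$.
\end{proof}

With a uniform start, the likelihood ratio is an average whose fluctuations die out only through the law of large numbers. The attack in~(b) removes these fluctuations. Going from the last candidate time to the first, each one takes a share of whatever part of $\bP$ the later ones have left uncovered. This order is what keeps the attack blind, since it makes each weight depend only on forged data.

\begin{remark}
Randomizing $\tau$ is essential. A blind takeover at a fixed time has $\TV(\bP,\bQ)\ge\eta(1)$. This is positive unless $y_{<0}$ and $y_{\ge0}$ are independent, because a $\TV$ limit of product laws is a product law.
\end{remark}

\begin{remark}
For a regular system with an exponentially IU plant, \eqref{eq:speed} and~\eqref{eq:two} give an $\epsilon$-stealthy blind attack that reaches a large level $\alpha$, with high probability, in $\epsilon^{-C}+O(\log\alpha)$ steps. The attack-free loop needs at least $e^{c\alpha^2}$ steps with high probability, since $\E e^{c\|\bX_t\|^2}<\infty$.
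\end{remark}

\subsection{Vulnerability Analysis of LTI Systems to Blind Attacks}

We now evaluate these bounds for the system
\begin{equation}\label{eq:lti}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+w_t,& y_t&=Hx_t+v_t,\\
\chi_t&=A_c\chi_{t-1}+B_cy^c_t,& u_t&=C_c\chi_t+D_cy^c_t.
\end{aligned}
\end{equation}
If the loop is asymptotically stable, it is IES and its steady state is centered Gaussian. Let $\mathcal H_-$ and $\mathcal H_+$ be the closed linear spans in $L^2$ of the entries of $y_{<0}$ and $y_{\ge0}$. Let $\rho$ be the supremum of the correlation between an element of $\mathcal H_-$ and an element of $\mathcal H_+$. This is the first canonical correlation of stochastic realization theory~\cite{akaike}.

\begin{corollary}\label{cor:lti}
Let the loop~\eqref{eq:lti} be asymptotically stable.
\begin{itemize}
\item[(a)] If all eigenvalues of $A_c$ have modulus less than one, then $\rho<1$ and
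\[
\lim_{\epsilon\to0}\frac{\log N^*(\epsilon)}{\log(1/\epsilon)}=\frac{\rho^2}{1-\rho^2}.
\]
\item[(b)] Otherwise, every blind takeover has $\TV(\bP,\bQ)=1$.
\end{itemize}
If $A$ has an eigenvalue of modulus $\lambda_0>1$, every blind takeover satisfies~\eqref{eq:speed}.
\end{corollary}
\begin{proof}
\emph{Part (a).} The system is regular. The future outputs are linear in $\bX_0$ and $\bW_{\ge0}$, so the projection from $\mathcal H_+$ to $\mathcal H_-$ has finite rank $k$. If $k=0$, then $\rho=0$, $\bP^0=\bP$ and $N^*(\epsilon)=1$.

Otherwise, the singular value decomposition gives orthonormal $a_1,\dots,a_k\in\mathcal H_-$ and orthonormal $b_1,\dots,b_k\in\mathcal H_+$ with $\E a_ib_j=\rho_i\mathbf 1_{i=j}$, where $\rho=\rho_1\ge\dots\ge\rho_k>0$. The orthogonal complements of these variables in $\mathcal H_-$ and $\mathcal H_+$ are independent of each other and of $(a,b)$. Hence $\bP$ and $\bP^0$ differ only in the law of $(a,b)$. If $\rho=1$, the event $\{a_1\ne b_1\}$ would contradict $\bP^0\ll\bP$. So $\rho<1$. Put $\gamma=\rho^2/(1-\rho^2)$.

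For an upper bound on $\eta$, let $\nu$ be the nominal law of $y_{\ge0}$ conditioned on $\|b\|\le1$. Then $\bQ^\nu=L\bP$, where
\[
L=\frac{\mathbf 1_{\|b\|\le1}}{\bP(\|b\|\le1)}\prod_{i=1}^k\sqrt{1-\rho_i^2}\,\exp\Big(\frac{(a_i-\rho_ib_i)^2}{2(1-\rho_i^2)}-\frac{a_i^2}2\Big)\le Ce^{\gamma\|a\|^2/2+C\|a\|}.
\]
Under $\bQ^\nu$ the vector $a$ is standard Gaussian, so $L^q$ is integrable for $0<q<1/\gamma$. Thus $\eta(M)\le\bQ^\nu(L>M)=O(M^{-q})$ for each such $q$.

For a lower bound, fix a version of $b_1$ that is defined for every sequence $y_{\ge0}$. Let $E=\{a_1\operatorname{sgn}b_1\le-s\}$, where $s>0$ and $\operatorname{sgn}0=1$. Let $\bar\Phi$ be the standard Gaussian tail. For every $\nu$, the variables $a_1$ and $b_1$ are independent under $\bQ^\nu$, so $\bQ^\nu(E)=\bar\Phi(s)$. Under $\bP$ and given $b_1$, the variable $a_1\operatorname{sgn}b_1$ has law $\mathcal N(\rho|b_1|,1-\rho^2)$. Since $e^{s^2/2}\bar\Phi(s)$ is decreasing,
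\[
\bP(E)\le\bar\Phi\big(s\sqrt{1+\gamma}\big)\le e^{-\gamma s^2/2}\bar\Phi(s).
\]
Choosing $s^2=(2/\gamma)\log(2M)$ gives $\eta(M)\ge\frac12\bar\Phi(s)\ge cM^{-1/\gamma}/\sqrt{\log(2M)}$. Hence $M(\epsilon)=\epsilon^{-\gamma+o(1)}$, and~\eqref{eq:two} gives the limit.

\emph{Part (b).} Let $\xi^*A_c=\mu\xi^*$ with $\xi\ne0$ and $|\mu|\ge1$. Then $\xi^*B_c\ne0$, since otherwise $\mu$ would be an eigenvalue of the loop. The controller recursion gives
\[
\mu^{-t-1}\xi^*\chi_t=\xi^*\chi_{-1}+\sum_{i=0}^t\mu^{-i-1}\xi^*B_cy_i.
\]
Under $\bP$, the process $\chi$ is centered and has summable covariances. So the average of the left-hand side over $0\le t<T$ tends to zero in $L^2$. Consequently, $\xi^*\chi_{-1}=G(y_{\ge0})$ holds $\bP$-almost surely for some measurable $G$.

Under any $\bQ^\nu$, the variable $\xi^*\chi_{-1}$ is independent of $G(y^c_{\ge0})$. It has no atoms, because it contains the independent summand $\xi^*B_cv_{-1}$. The equality therefore has $\bQ^\nu$-probability zero, and $\eta\equiv1$. The bound $\TV(\bP,\bQ)\ge\eta(N)$ from the proof of Theorem~\ref{thm:time} gives the claim.

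For the last statement, take a unit left eigenvector $\xi$ of $A$ for the given eigenvalue, and a real $e$ with $\xi^*e\ne0$. Then $\|A^te\|\ge|\xi^*e|\lambda_0^t$, so the plant is exponentially IU.
\end{proof}

Part~(b) shows that the hypothesis on the controller cannot be dropped from Theorem~\ref{thm:main}(a). The dividing line is the one found in~\cite{mo2009} for replay against a $\chi^2$ detector. Corollary~\ref{cor:lti} shows that it persists for all detectors and all blind takeovers, with the transient included.

\section{Case Study}\label{sec:case}

We illustrate the results analytically on the scalar system
\[
x_{t+1}=2x_t+b\sin x_t+u_t+w_t,\qquad y_t=x_t+v_t,\qquad u_t=-2y^c_t,
\]
with $|b|<1$ and unit noise variances. The loop $x_{t+1}=b\sin x_t-2v_t+w_t$ is a contraction, and the slope of the plant map in $x$ is at least $2-|b|>1$. The system is thus regular, with an exponentially IU plant. By Theorems~\ref{thm:main} and~\ref{thm:time}, the randomized replay is $CN^{-c}$-stealthy and makes the state grow exponentially. The attacker never learns $b$, $x_t$, $u_t$ or $y_t$.

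For $b=0$, the output is $y_t=w_{t-1}+v_t-2v_{t-1}$. In terms of its innovations, $y_t=e_t-\theta e_{t-1}$ with $\theta=(3-\sqrt5)/2$. Within the span of $e_{\ge-1}$, the orthogonal complement of $\mathcal H_+$ is spanned by $\sum_{t\ge-1}\theta^{t+1}e_t$. This gives $\rho=\theta$, and so $N^*(\epsilon)=\epsilon^{-\gamma+o(1)}$ with $\gamma\approx0.171$.

Still with $b=0$, add integral action: $\chi_t=\chi_{t-1}+y^c_t$ and $u_t=-2y^c_t-k\chi_t$, where $0<k<2$. The loop has eigenvalues $0$ and $1-k$, so it remains stable. By Corollary~\ref{cor:lti}(b), every blind takeover can now be detected with vanishing error as time grows. By Theorem~\ref{thm:main}(b), one leaked value of the integrator removes this protection against an attacker that knows the model.

\section{Conclusion and Future Work}\label{sec:concl}

We have shown that an ergodic loop with an IU plant and a forgetful controller can be destabilized stealthily by an attacker that observes nothing and holds only an independent recording. For other controllers, the model and one reading of the controller state suffice. We have characterized when stealthy blind takeovers exist, bounded their waiting time from both sides for regular systems, and found its exact exponent for stable LTI loops.

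Our results assume a loop in steady state, nondegenerate Gaussian noise, a controller without secret randomization, and write access to all sensors. The lower bounds apply to takeovers, which switch once from real to forged data. It remains open whether blind attacks that switch repeatedly, or mix the two streams, can be faster. The optimal waiting time for an attacker that has a recording but no model is also open.

\end{document}
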